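# A short convergence proof for random search on the linear quadratic regulator

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random search tunes a feedback gain using only simulated costs. For the continuous-time linear quadratic regulator, Mohammadi, Soltanolkotabi, and Jovanović showed that it reaches any prescribed accuracy at a linear rate, with high probability and with logarithmic simulation time. We give a short, self-contained proof of their theorem with explicit constants. The main device is to allow complex perturbations of the gain. One dissipation inequality, followed by Cauchy's estimate, then replaces the separate analyses of stability margin, smoothness, sensitivity of Lyapunov equations, and truncation error. The proof also gives a better sample bound for the same algorithm.**

***Index Terms*— Cauchy estimate, dissipation inequality, gradient dominance, linear quadratic regulator, model-free control, random search.**

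## I. Introduction

When a plant can be simulated but no model is available, a controller can be improved by perturbing it at random and observing the cost [1]. The linear quadratic regulator (LQR) is the standard test case for this approach. Its cost is nonconvex in the feedback gain and infinite outside the set of stabilizing gains, so a convergence proof must control both progress and stability.

For *discrete-time* systems, global convergence was established in [2] and sharpened in, among other works, [3], [4]. For *continuous-time* systems, Mohammadi, Soltanolkotabi, and Jovanović [5] proved linear convergence with simulation time $O(\log(1/\epsilon))$. Their proof imports smoothness, the Polyak-Łojasiewicz (PL) inequality, and convergence of gradient descent from [6]. It also uses a stability margin based on the KYP lemma and the small-gain test, four Lipschitz estimates, and a truncation lemma, whose proofs are omitted in [5]. Reference [7] gives a detailed analysis of a two-point variant.

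Parts of this argument have since been shortened. The PL inequality has a direct proof that avoids the convex reparameterization of [6], [7]; see [8], [9]. Inexact gradient steps can be analyzed without comparison to exact ones [10]. Local regularity, however, still takes several steps. Smoothness is obtained in [8] by bounding the Hessian through a further Lyapunov equation, and stability of the iterates is obtained in [10] from coercivity and a first-exit argument. The sampled gains and the finite horizon then need their own estimates.

In this paper, all of these local facts follow from one inequality. The value function of a stabilizing gain bounds the cost of every nearby gain, and the same calculation works for *complex* gains. The cost is therefore a bounded holomorphic function on an explicit ball, and Cauchy's estimate bounds its derivatives. The proof of the main theorem needs no Hessian, no perturbation bound for a Lyapunov equation, no bound on the size of the gain, and no compactness argument.

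Real analyticity of the LQR cost is well known [9], and complex extensions have been used to design zeroth-order estimators [11]. We are not aware of earlier work that obtains the LQR regularity constants from a complex extension. Here complex gains appear only in the proof, and the algorithm is unchanged. The other ingredients are known, and we credit and prove each one.

Section II describes the problem and the algorithm, and Section III states the theorem. Section IV establishes the properties of the cost, and Section V treats the gradient estimate. Section VI completes the proof, and Section VII compares it with the original.

## II. Problem formulation

The plant and the cost are

$$\dot x = Ax+Bu,\qquad \mathbb E\int_0^\infty (x^TQx+u^TRu)\,\mathrm dt, \tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $Q,R\succ0$. The initial state $x(0)\sim\mathcal D$ satisfies $\|x(0)\|_2\le M$ almost surely and $\Omega:=\mathbb E[x(0)x(0)^T]\succ0$. We abbreviate

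$$q:=\lambda_{\min}(Q),\qquad \rho:=\lambda_{\min}(R),\qquad \omega:=\lambda_{\min}(\Omega).$$

For the feedback $u=-Kx$, put $A_K:=A-BK$ and $Q_K:=Q+K^TRK$. Let $\mathcal S$ be the open set of real gains for which $A_K$ is Hurwitz. For $K\in\mathcal S$, the Lyapunov equations

$$A_K^TP+PA_K+Q_K=0,\qquad A_KX+XA_K^T+\Omega=0 \tag{2}$$

have unique solutions $P(K),X(K)\succ0$, which depend continuously on $K$. The cost is

$$f(K)=\operatorname{trace}(Q_KX(K))=\operatorname{trace}(P(K)\Omega), \tag{3}$$

and $f(K):=\infty$ for real $K\notin\mathcal S$. Let $K^\star$ be the optimal gain and $f^\star:=f(K^\star)$. On the sublevel set $\mathcal S(a):=\{K\in\mathcal S\mid f(K)\le a\}$, formula (3) gives

$$\|P(K)\|_2\le a/\omega,\qquad \|X(K)\|_2\le a/q. \tag{4}$$

Random search with stepsize $\alpha>0$ is the iteration

$$K^{k+1}:=K^k-\alpha\,\overline\nabla f(K^k),\qquad K^0\in\mathcal S, \tag{RS}$$

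in which every step calls the following routine with fresh, independent samples.

> **Algorithm 1** (gradient estimate of [5]). The inputs are a gain $K$, a radius $r$, a horizon $\tau$, and a sample size $N$.
>
> For $i=1,\dots,N$, draw $U_i$ uniformly from $\{U\in\mathbb R^{m\times n}\mid\|U\|_F=r\}$ and draw $x_i(0)\sim\mathcal D$. Run the plant from $x_i(0)$ with gain $K+U_i$, and record $\hat f_i:=\int_0^\tau(x^TQx+u^TRu)\,\mathrm dt$.
>
> Return $\displaystyle\overline\nabla f(K):=\frac{mn}{r^2N}\sum_{i=1}^N\hat f_i\,U_i$.

## III. Main result

We prove the following result, which is [5, Theorem 1].

**Theorem 1.** One can choose positive rational functions $r_0,\dots,r_5$, $\alpha$, and $\gamma<1$ of $a\ge f^\star$ with the following property. Suppose that $f(K^0)=a$ and

$$0<\epsilon\le\min\{(a-f^\star)(1-\gamma),\,r_0\},\qquad \tau\ge\frac1{r_1}\log\frac{mn\,r_2}{r\epsilon},\qquad 0<r\le\min\Big\{\frac{\epsilon}{r_3},\,r_4\Big\}.$$

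Put $d:=mn\,r_5/r$. Then, for each $k$, the bound

$$f(K^k)-f^\star\le(a-f^\star)\gamma^k+\frac{\epsilon}{1-\gamma} \tag{5}$$

holds for (RS) with probability at least

$$1-k(mn+1)\exp\Big(\frac{-N\epsilon^2}{(3d/2)^2+d\epsilon}\Big).$$

Throughout, we fix $a\ge f^\star$, set $h:=\|A\|_2^2/q+\|B\|_2^2/\rho$, and use the constants

$$\begin{gathered}
\delta:=\Big(\sqrt{\frac{8\|R\|_2}{q}}+\frac{8a\|B\|_2}{q\omega}\Big)^{-1},\qquad G:=\frac{2a}{\delta},\qquad L:=\frac{4a}{\delta^2},\\
\kappa:=\frac{q\omega}{2a},\qquad \mu:=\frac{q\rho\,\omega^4}{8h^2a^3},\qquad l:=\frac{4aM^2}{\omega}.
\end{gathered} \tag{6}$$

Each is a positive rational function of $a$ with no explicit dependence on $m$ or $n$. Section VI expresses the functions in Theorem 1 through them.

## IV. Synthesis with a known model

### A. Smoothness over sublevel sets

We first show that the usual quadratic Lyapunov function of $K$ controls a complex ball of gains around $K$. The superscript $H$ denotes conjugate transpose, and $T$ always denotes plain transpose.

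**Lemma 1.** Let $K\in\mathcal S(a)$, and let $\Delta\in\mathbb C^{m\times n}$ satisfy $\|\Delta\|_F\le2\delta$. Then $A_{K+\Delta}$ is Hurwitz. For all $\tau\ge0$, every trajectory with $u=-(K+\Delta)x$ satisfies

$$\int_\tau^\infty(x^HQx+u^HRu)\,\mathrm dt\le2\,\mathrm e^{-\kappa\tau}\,x(0)^HP(K)\,x(0). \tag{7}$$

*Proof:* Put $P:=P(K)$, $V:=x^HPx$, and $c:=x^HQx+u^HRu$. By (2),

$$\dot V=-x^HQ_Kx-2\operatorname{Re}(x^HPB\Delta x).$$

Since $u^HRu\le2x^HK^TRKx+2\|R\|_2\|\Delta x\|_2^2$, the bound (4) gives

$$c+2\dot V\le\Big(-q+8\|R\|_2\delta^2+\frac{8a\|B\|_2}{\omega}\delta\Big)\|x\|_2^2\le0. \tag{8}$$

For the last step, the definition of $\delta$ makes the bracket equal to $q(s^2-s)$, where $s:=\delta\sqrt{8\|R\|_2/q}\in(0,1]$.

Also $c\ge q\|x\|_2^2\ge2\kappa V$, so $\dot V\le-\kappa V$, which proves stability. Integrating (8) gives $\int_\tau^\infty c\,\mathrm dt\le2V(\tau)\le2\mathrm e^{-\kappa\tau}V(0)$. ∎

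Define the finite-horizon cost of a gain $Z$ by

$$f_\tau(Z):=\mathbb E\int_0^\tau(x^TQx+u^TRu)\,\mathrm dt=\int_0^\tau\operatorname{trace}\big(Q_Z\,\mathrm e^{A_Zt}\,\Omega\,\mathrm e^{A_Z^Tt}\big)\,\mathrm dt,$$

and let $f_\infty:=f$. The next estimate gives smoothness when $\tau=\infty$ and bounds the bias of Algorithm 1 when $\tau<\infty$.

**Proposition 1.** Let $K\in\mathcal S(a)$. Then $\|\nabla f(K)\|_F\le G$. For every real $\Delta$ with $\|\Delta\|_F\le\delta$ and every $\tau\in[0,\infty]$,

$$\|\nabla f_\tau(K+\Delta)-\nabla f(K)\|_F\le L\|\Delta\|_F+G\,\mathrm e^{-\kappa\tau}. \tag{9}$$

*Proof:* For finite $\tau$, the function $f_\tau$ is entire in $Z\in\mathbb C^{m\times n}$. For complex vectors, $|x^TQx|\le x^HQx$ and $|u^TRu|\le u^HRu$. Take expectations in (7), using $\mathbb E[x(0)^TP(K)x(0)]\le a$. This shows that $f_\tau$ converges uniformly on the complex ball $\|Z-K\|_F\le2\delta$ as $\tau\to\infty$. The limit extends $f$, is holomorphic in the interior, and satisfies

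$$|f(Z)-f_\tau(Z)|\le2a\,\mathrm e^{-\kappa\tau}.$$

Fix a real $W$ with $\|W\|_F=1$, and let $\partial_W$ be the derivative in direction $W$. For complex $Z$ with $\|Z-K\|_F\le\delta$, Cauchy's estimate for $z\mapsto(f-f_\tau)(Z+zW)$ on the disk $|z|<\delta$ gives

$$|\partial_Wf(Z)-\partial_Wf_\tau(Z)|\le G\,\mathrm e^{-\kappa\tau}. \tag{10}$$

Since $f_0=0$, the case $\tau=0$ reads $|\partial_Wf(Z)|\le G$.

For $\Delta\ne0$, the holomorphic function $z\mapsto\partial_Wf(K+z\Delta)-\partial_Wf(K)$ is therefore bounded by $2G$ on $|z|\le\delta/\|\Delta\|_F$, and it vanishes at $0$. The Schwarz lemma at $z=1$ gives

$$|\partial_Wf(K+\Delta)-\partial_Wf(K)|\le2G\|\Delta\|_F/\delta=L\|\Delta\|_F.$$

Add (10) at $Z=K+\Delta$ and maximize over $W$. ∎

Integrating (9) with $\tau=\infty$ along a segment yields

$$f(K+\Delta)\le f(K)+\langle\nabla f(K),\Delta\rangle+\frac L2\|\Delta\|_F^2 \tag{11}$$

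for $K\in\mathcal S(a)$ and real $\Delta$ with $\|\Delta\|_F\le\delta$.

### B. Gradient dominance over sublevel sets

The next argument is known. The cost-difference identity goes back to [12], and its use for gradient dominance follows [2], [8], [9]. The lower bound on $X(K)$ is a variant of those in [7] and [13, Lemma 5.2].

**Proposition 2.** Every $K\in\mathcal S(a)$ satisfies

$$2\mu\,(f(K)-f^\star)\le\|\nabla f(K)\|_F^2. \tag{12}$$

Moreover, $\mu\le L/16$.

*Proof:* Put $P:=P(K)$, $X:=X(K)$, and $E:=RK-B^TP$. By (2),

$$A_{K+\Delta}^TP+PA_{K+\Delta}+Q_{K+\Delta}=\Delta^TE+E^T\Delta+\Delta^TR\Delta.$$

For $K+\Delta\in\mathcal S$, multiply by $X(K+\Delta)$ and take traces to obtain

$$f(K+\Delta)-f(K)=\operatorname{trace}\big((\Delta^TE+E^T\Delta+\Delta^TR\Delta)\,X(K+\Delta)\big).$$

Letting $\Delta\to0$ shows that $\nabla f(K)=2EX$. Completing the square shows that $\Delta^TE+E^T\Delta+\Delta^TR\Delta\succeq-E^TR^{-1}E$. Thus the choice $\Delta=K^\star-K$, with (4) applied at $K^\star$, gives

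$$f(K)-f^\star\le\frac{a}{q\rho}\|E\|_F^2\le\frac{a}{4q\rho\lambda^2}\|\nabla f(K)\|_F^2,\qquad\lambda:=\lambda_{\min}(X). \tag{13}$$

Let $v$ be a unit vector with $Xv=\lambda v$. By (2),

$$\omega\le v^T\Omega v=-2\lambda\,v^TA_Kv\le2\lambda\,(\|A\|_2+\|B\|_2\|Kv\|_2).$$

The Cauchy-Schwarz inequality and $\lambda vv^T\preceq X$ now give

$$\omega^2\le4\lambda^2h\,(q+\rho\|Kv\|_2^2)\le4\lambda^2h\,v^TQ_Kv\le4\lambda ha.$$

Since $\mu=(2q\rho/a)\big(\omega^2/(4ha)\big)^2$, we get $\mu\le2q\rho\lambda^2/a$, and (13) implies (12). Finally, $\lambda\le a/q$ gives $\mu\le2\rho a/q$, while $L\ge32a\|R\|_2/q$ by (6). ∎

### C. Linear convergence

The standard estimate for an inexact gradient step (see, e.g., [10]) now applies directly, because the step stays in the ball where (11) holds.

**Proposition 3.** Let $K\in\mathcal S(a)$, $\alpha\in(0,1/L]$, and $\|g-\nabla f(K)\|_F\le\eta\le G$. Then

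$$f(K-\alpha g)-f^\star\le(1-\alpha\mu)(f(K)-f^\star)+\alpha\eta^2/2. \tag{14}$$

*Proof:* We have $\|\alpha g\|_F\le2G/L=\delta$. Hence (11) and $\alpha L\le1$ give

$$f(K-\alpha g)-f(K)\le-\alpha\langle\nabla f(K),g\rangle+\frac\alpha2\|g\|_F^2=\frac\alpha2\big(\|g-\nabla f(K)\|_F^2-\|\nabla f(K)\|_F^2\big). \tag{15}$$

Now apply (12). ∎

## V. Gradient estimation

We bound the bias of Algorithm 1 by (9). For its fluctuation we use Hoeffding's inequality for vectors [15, Theorem 3.5], whose short proof is recalled in Appendix A.

**Lemma 2.** Let $\xi_1,\dots,\xi_N$ be independent zero-mean random vectors in a Euclidean space, with $\|\xi_i\|\le b$ almost surely. For every $t>0$,

$$\mathbb P\Big(\Big\|\frac1N\sum_{i=1}^N\xi_i\Big\|\ge t\Big)\le2\exp\Big(\frac{-Nt^2}{2b^2}\Big).$$

**Proposition 4.** Let $K\in\mathcal S(a)$ and $0<\eta\le G$, and suppose that

$$0<r\le\frac{\eta}{4L},\qquad\tau\ge\frac1\kappa\log\frac{4G}{\eta}. \tag{16}$$

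Then $\|\overline\nabla f(K)-\nabla f(K)\|_F<\eta$ with probability at least $1-p$, where

$$p:=2\exp\Big(\frac{-N\eta^2r^2}{8(mnl)^2}\Big). \tag{17}$$

*Proof:* Since $r\le G/(4L)<\delta$, Lemma 1 and Proposition 1 apply to all perturbations of norm at most $r$.

*1) Bias.* Let $U$ be uniform on the ball $\|U\|_F\le r$ in $\mathbb R^{m\times n}$. The ratio of its surface area to its volume is $mn/r$. As in [14], the divergence theorem gives

$$\mathbb E\,\overline\nabla f(K)=\frac{mn}{r^2}\,\mathbb E[f_\tau(K+U_1)U_1]=\mathbb E\,\nabla f_\tau(K+U).$$

By (9), this is within $Lr+G\mathrm e^{-\kappa\tau}\le\eta/2$ of $\nabla f(K)$.

*2) Fluctuation.* Inequality (7) with $\tau=0$, together with (4), gives $0\le\hat f_i\le l/2$. After centering, the independent matrices $(mn/r^2)\hat f_iU_i$ therefore have Frobenius norm at most $b:=mnl/r$. Apply Lemma 2 with $t=\eta/2$. ∎

## VI. Control synthesis with an unknown model

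Propositions 3 and 4 combine into a sharper form of Theorem 1.

**Theorem 2.** Let $K^0\in\mathcal S(a)$, $\alpha\in(0,1/L]$, $\gamma:=1-\alpha\mu$, and $0<\epsilon\le(a-f^\star)(1-\gamma)$. Suppose that (16) holds with $\eta:=\sqrt{2\epsilon/\alpha}$. Then (5) holds with probability at least $1-kp$, with $p$ given by (17).

*Proof:* Since $\mu\le L/16$, we have $0<\gamma<1$ and

$$\eta^2\le2\mu(a-f^\star)\le aL=G^2.$$

Suppose that $K^j\in\mathcal S(a)$. Conditionally on the past, Propositions 3 and 4 show that, with probability at least $1-p$,

$$f(K^{j+1})-f^\star\le\gamma\,(f(K^j)-f^\star)+\epsilon\le a-f^\star.$$

In particular, $K^{j+1}\in\mathcal S(a)$. The probability that a first failure occurs among $j=0,\dots,k-1$ is at most $kp$. If none occurs, iterating the first inequality gives (5). ∎

*Proof of Theorem 1:* Take $\alpha:=1/L$, $\gamma:=1-\alpha\mu$, and

$$r_0:=a,\quad r_1:=\kappa,\quad r_2:=4a\alpha G,\quad r_3:=2\alpha GL,\quad r_4:=\delta,\quad r_5:=\alpha Gl.$$

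These are positive rational functions of $a$. As above, $\eta:=\sqrt{2\epsilon/\alpha}\le G$, so $\epsilon=\alpha\eta^2/2\le\alpha G\eta/2$. The hypotheses of Theorem 1 then give

$$r\le\frac{\epsilon}{2\alpha GL}\le\frac{\eta}{4L},\qquad\frac{mn\,r_2}{r\epsilon}\ge\frac{2\alpha G^2}{\epsilon}\ge\frac{4G}{\eta}.$$

Thus (16) holds and Theorem 2 applies. The stated probability follows from $2\le mn+1$ and

$$\frac{\eta^2r^2}{8(mnl)^2}\ge\frac{\epsilon^2}{2d^2}\ge\frac{\epsilon^2}{(3d/2)^2+d\epsilon}.\qquad∎$$

*Remark 1:* The same substitution works for every $\alpha\in(0,1/L]$ and $K^0\in\mathcal S(a)$. It yields the formal restatement [5, Theorem 4] with, in the notation used there, $\bar\kappa=\kappa$, $\bar\kappa'=4a/3$, $\bar\theta=2L$, $\bar\theta'=\bar\delta=\delta$, and $\bar\epsilon_2=G$. Appendix B, which Theorem 1 does not need, shows that any other valid smoothness and PL parameters may be used for the stepsize and the rate.

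*Remark 2:* For fixed problem data, $a$, and $\alpha$, Theorem 2 allows $r$ of order $\sqrt\epsilon$. A failure probability $\zeta$ then requires $N=O(\epsilon^{-2}\log(k/\zeta))$ samples per iteration, whereas Theorem 1 asks for order $\epsilon^{-4}\log(k/\zeta)$. The exponent $2$ matches the discrete-time one-point result of [3].

## VII. Concluding remarks

We have proved the main theorem of [5] in full, using only basic facts about Lyapunov equations, calculus, and complex analysis. The table shows what replaces each part of the original argument.

| Step | In [5] | Here |
|---|---|---|
| Stability of perturbed gains | KYP lemma and small-gain test | Inequality (8) |
| Bounded samples and truncation | Lipschitz bound on $f$ and a truncation lemma | Inequality (8) |
| Smoothness and bias | Results of [6] and Lipschitz bounds on $X$, $P$, $f$, $\nabla f$ | Cauchy's estimate and the Schwarz lemma |
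| PL inequality | Imported from [6] | Known direct argument, included |
| Convergence | Comparison with exact gradient descent | Standard inequality (15) |

Lemma 1 and Proposition 1 remain valid when the gain is restricted to a subspace, so they may be useful for structured and output-feedback design. The PL inequality generally fails in those settings, and global convergence would need a different argument.

## Appendix

### A. Proof of Lemma 2

We use the hyperbolic-cosine method of [15]. For $\theta>0$, the function $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. For a fixed vector $s$,

$$\|s+\xi_i\|^2\le Y:=\|s\|^2+b^2+2\langle s,\xi_i\rangle.$$

The variable $Y$ lies in $[(\|s\|-b)^2,(\|s\|+b)^2]$, and its mean is the midpoint of this interval. Bounding the convex function by its chord gives

$$\mathbb E\cosh(\theta\|s+\xi_i\|)\le\tfrac12\cosh(\theta(\|s\|-b))+\tfrac12\cosh(\theta(\|s\|+b))=\cosh(\theta\|s\|)\cosh(\theta b).$$

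By independence and induction, $\mathbb E\cosh(\theta\|\sum_i\xi_i\|)\le\cosh^N(\theta b)\le\mathrm e^{N\theta^2b^2/2}$. Markov's inequality bounds the probability in question by $2\mathrm e^{-\theta Nt+N\theta^2b^2/2}$. Take $\theta=t/b^2$. ∎

### B. Other smoothness and PL parameters

Let $L'>\mu'>0$. Suppose that (11) holds with $L'$ whenever $K,K+\Delta\in\mathcal S(a)$, and that (12) holds with $\mu'$ on $\mathcal S(a)$. We show that Theorem 2 remains true for $\alpha\in(0,1/L']$ and $\gamma=1-\alpha\mu'$, with (16) and (17) unchanged. It suffices to recover $\eta\le G$ and (14), which we do by a first-exit argument as in [7], [10].

The set $\mathcal S(a)$ is closed, by Lemma 1 and continuity of $f$ on $\mathcal S$. It is bounded, because $a\ge\rho\|K\|_F^2\,\lambda_{\min}(X(K))$ and $\lambda_{\min}(X(K))\ge\omega^2/(4ha)$. It therefore has boundary points, and $f=a$ at each of them. The PL inequality and Proposition 1 at such a point give

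$$\eta^2\le2\mu'(a-f^\star)\le G^2.$$

Now let $K\in\mathcal S(a)$ and $\|g-\nabla f(K)\|_F<\eta$, as Proposition 4 provides. For $s\in(0,\alpha]$, inequality (15) holds with $s$ in place of $\alpha$ if $s\le1/L$, by (11). It also holds if $K-sg\in\mathcal S(a)$, by the assumption on $L'$. In either case,

$$f(K-sg)-f^\star<(1-s\mu')(a-f^\star)+s\eta^2/2\le a-f^\star.$$

So the segment $\{K-sg\mid0<s\le\alpha\}$ starts in the interior of $\mathcal S(a)$ and never meets its boundary. Hence (15) holds at $s=\alpha$, and (14) follows with $\mu'$ in place of $\mu$. ∎
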